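\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lasso Screening across Subsamples\\ via Random Sections of the Dual Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dual Polytope Projection (DPP) rules of Wang, Wonka and Ye use the dual Lasso solution at one parameter value to discard features at the next. They are motivated by cross validation and stability selection, where the rows of the data change as well. We ask whether the dual solution on one random subsample can screen the features of another. For subsamples of size $n$, duality gap and uniform convergence arguments give a screening margin of order $(\log p/n)^{1/4}$. We prove that for $p\geq n$ the optimal margin has order $(\log p/n)^{1/2}$. Up to a constant, this is the margin that Hoeffding's inequality would give if the coefficients were not refitted at all. The result holds for every bounded data set, simultaneously for all parameter values, with high probability over the resampling alone. It needs no linear model, sparsity or restricted eigenvalue condition, and it extends to group Lasso. The solution on the full data cannot play the same role: a feature can stay a distance of order $n^{-1/4}$ from activity along the entire full-data path and still be selected on almost every half-sample. The main tool is a sub-Gaussian inequality on the discrete cube for the difference of two optimal values.
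\end{abstract}

\section{Introduction}

A sparse regression model is seldom fitted only once. Cross validation refits it on every training fold, and stability selection \cite{MB,SS} refits it on many random halves of the data. Let $\y\in\R^N$ be the response and $\X=[\x_1,\ldots,\x_p]\in\R^{N\times p}$ the feature matrix. For a set $S$ of rows, write $\ip{\mathbf a}{\mathbf b}_S=\sum_{k\in S}a_kb_k$ and $\|\mathbf a\|_S^2=\ip{\mathbf a}{\mathbf a}_S$. Both procedures solve the Lasso problem \cite{Tib}
\begin{equation}\label{eq:lasso}
\min_{\beta\in\R^p}\ \frac12\|\y-\X\beta\|_S^2+\lambda\|\beta\|_1
\end{equation}
for many values of $\lambda$ and many sets $S$. A {\it screening rule} reduces this work by removing features whose coefficients will be zero. The SAFE rules \cite{SAFE}, the strong rules \cite{Strong}, the DPP and EDPP rules \cite{DPP} and Sasvi \cite{Sasvi} all carry information from one $\lambda$ to another. When $S$ changes they start afresh, and all $p$ features must be read again.

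Existing tools for a change of rows are of two kinds, {\it deterministic} and {\it statistical}. The deterministic tools enclose the new solution in a Euclidean ball. Okumura et al.\ \cite{Oku} treat the addition or removal of a few rows under a strongly convex penalty. Hanada et al.\ \cite{Han} screen features under bounded changes of the row weights; their radius becomes infinite when a weight reaches zero. The Gap Safe rule \cite{Gap} accepts any primal point, including the solution on another subsample, and its radius is proportional to the square root of the duality gap. On the statistical side, the objectives on two subsamples of size $n$, divided by $n$, agree on a bounded $\ell_1$ ball up to $O(\sqrt{\log p/n})$ \cite{GR,Cha13}. Strong convexity and the Cauchy--Schwarz inequality then give a screening margin of order
\begin{equation}\label{eq:old}
\frac n\lambda\left(\frac{\log p}{n}\right)^{1/4}.
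\end{equation}
This is the best bound we know for arbitrary bounded designs, and it is vacuous at the usual scale $\lambda\asymp\sqrt{n\log p}$. Sharper control of the dual solution is available under a sparse linear model with an incoherent design \cite{Wai}. For a fixed design with Gaussian noise, one can combine nonexpansiveness with Gaussian concentration, as in \cite{BT}; see also \cite{Cha14}. That argument does not apply to resampling, because Lipschitz functions on the discrete cube do not enjoy dimension-free concentration without a hypothesis such as convexity \cite{Tal}. Closest in spirit to our work, Kur, Putterman and Rakhlin \cite{KPR} show that least squares can fluctuate much less than it errs. They bound the $L_2$ fluctuation of the whole fit by the minimax rate, which for $\ell_1$ balls in high dimension again leads to (\ref{eq:old}).

In this paper, we show that the fourth root can be replaced by a square root. Suppose that all entries of $\X$ and $\y$ lie in $[-1,1]$. Let $S$ and $T$ be random subsamples of size $n$, with primal solutions $\beta_S^*,\beta_T^*$ and dual solutions $\theta_S^*,\theta_T^*$. We prove that, with probability at least $1-\delta$,
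\begin{equation}\label{eq:new}
\max_{i}\left|\x_i^\top\theta_S^*(\lambda)-\x_i^\top\theta_T^*(\lambda)\right|
\leq C\left(1+\|\beta_S^*(\lambda)\|_1\right)\frac n\lambda\left(\frac{\log(2np/\delta)}{n}\right)^{1/2}
\quad\mbox{for all }\lambda>0,
\end{equation}
where $C$ is an absolute constant. The right hand side is known once the {\it pilot} problem on $S$ has been solved. One pilot path therefore screens every other subsample, and the discarded columns need not be read again. We call this the {\it sectional DPP} (SDPP) rule. When $\|\beta_S^*\|_1$ is bounded, its margin stays below one down to a constant multiple of $\lambda=\sqrt{n\log(2np/\delta)}$.

It matters that the pilot is itself a subsample. Subsampling can shift a correlation $\x_i^\top\theta^*$ by an amount of order $n^{-1/4}$, so (\ref{eq:new}) is false if $\theta_S^*$ is replaced by the full-data solution at any parameter value. By (\ref{eq:new}), however, almost all subsamples of a given size undergo nearly the same shift.

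The paper proceeds as follows. Section \ref{sec:lasso} proves (\ref{eq:new}) and derives SDPP. Section \ref{sec:group} treats group Lasso. Section \ref{sec:lower} compares SDPP with the full-data solution and with the Gap Safe ball, and shows that our bounds are sharp. Section \ref{sec:conclusion} concludes.

\section{Screening Rules for Lasso via Random Sections}\label{sec:lasso}

We describe the geometry of resampling in Section \ref{sub:basics}. Section \ref{sub:cube} proves the concentration inequality on which the paper rests. We apply it to one feature in Section \ref{sub:single}, and to all features and parameter values in Section \ref{sub:rule}.

\subsection{Basics}\label{sub:basics}

Throughout, the data are fixed and scaled so that
\begin{equation}\label{eq:bounded}
\X\in[-1,1]^{N\times p},\qquad \y\in[-1,1]^N.
\end{equation}
To cover group Lasso with the same proof, we let the penalty be any norm $\Omega\geq\|\cdot\|_1$. Its dual norm satisfies $\Omega^\circ\leq\|\cdot\|_\infty$. For Lasso both inequalities are equalities. Put
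\[
f_S(\beta)=\frac12\|\y-\X\beta\|_S^2+\lambda\Omega(\beta),
\]
and let $\beta_S^*(\lambda)$ be a minimizer. All minimizers have the same residual on $S$ and the same value of $\Omega$. The dual solution $\theta_S^*(\lambda)\in\R^N$ equals $(\y-\X\beta_S^*(\lambda))/\lambda$ on $S$, and we set it to zero off $S$. In terms of the {\it correlation vector} $\z_S(\lambda)=\X^\top\theta_S^*(\lambda)$, the KKT conditions read
\begin{equation}\label{eq:kkt}
\Omega^\circ(\z_S(\lambda))\leq1,\qquad \ip{\beta_S^*(\lambda)}{\z_S(\lambda)}=\Omega(\beta_S^*(\lambda)).
\end{equation}
For Lasso they imply, for every minimizer,
\begin{equation}\tag{R1}\label{R1}
|\x_i^\top\theta_S^*(\lambda)|<1\ \Rightarrow\ [\beta_S^*(\lambda)]_i=0.
\end{equation}

{\bf Geometric Interpretation of Resampling} The DPP rules \cite{DPP} view the full-data dual solution as the projection of $\y/\lambda$ onto $F=\{\theta:\Omega^\circ(\X^\top\theta)\leq1\}$. Let $\R^S$ be the subspace of vectors supported on $S$. Then
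\[
\theta_S^*(\lambda)=P_{F\cap\R^S}(\y/\lambda).
\]
Changing $\lambda$ moves the point that is projected, whereas resampling replaces $F$ by a random coordinate section. The projections onto two sections need not be close. For disjoint $S$ and $T$ they are orthogonal. We will show that they nevertheless have nearly the same slack in every constraint of $F$.

\begin{definition}
Random subsets $S,T\subseteq\{1,\ldots,N\}$ form a {\rm symmetric pair of size $n$} if $|S|=|T|=n$ and $(\pi S,\pi T)$ has the same law as $(S,T)$ for every permutation $\pi$ of the rows.
\end{definition}

Examples are two independent uniform subsamples, a random half and its complement, and two training sets in cross validation with random folds of equal size.

It is convenient to work first with the {\it truncated problem}
\begin{equation}\label{eq:trunc}
V_S=\min\{f_S(\beta):\ \Omega(\beta)\leq M-1\},\qquad M\geq1.
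\end{equation}
Its residual $\rr=\y-\X\beta$ has entries in $[-M,M]$ and is unique on $S$. Because $\beta=0$ is feasible, $\|\rr\|_S\leq\|\y\|_S$. Hence
\begin{equation}\label{eq:trivial}
|\ip{\x}{\rr}_S|\leq|S|\qquad\mbox{for all }\x\in[-1,1]^N,
\end{equation}
and the same is true without truncation. The next lemma collects standard consequences of optimality.

\begin{lemma}\label{lem:det}
Let $\beta_0,\rr_0,V_0$ be a minimizer, its residual and the value of (\ref{eq:trunc}). Let $\beta_1,\rr_1,V_1$ be the same objects when $\y$ is replaced by $\y+s\x$, where $s>0$ and $\x\in\R^N$. Then
\begin{align}
&\|\rr_1-\rr_0\|_S\leq s\|\x\|_S,\label{eq:nonexp}\\
&0\leq V_1-V_0-s\ip{\x}{\rr_0}_S\leq \tfrac12s^2\|\x\|_S^2.\label{eq:taylor}
\end{align}
If instead $\lambda$ is replaced by $\lambda'$, the value changes by at most $M|\lambda-\lambda'|$, and the residual changes by at most $(M|\lambda-\lambda'|)^{1/2}$ in $\|\cdot\|_S$.
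\end{lemma}

\begin{proof}
For $\nu=0,1$ and every feasible $\beta$, optimality gives
\begin{equation}\label{eq:vi}
\ip{\rr_\nu}{\X(\beta-\beta_\nu)}_S\leq\lambda(\Omega(\beta)-\Omega(\beta_\nu)).
\end{equation}
Take $\beta=\beta_{1-\nu}$ and add the two inequalities. Since $\X(\beta_1-\beta_0)=s\x-(\rr_1-\rr_0)$, we get $\|\rr_1-\rr_0\|_S^2\leq s\ip{\x}{\rr_1-\rr_0}_S$, which proves (\ref{eq:nonexp}). The upper bound in (\ref{eq:taylor}) follows by using $\beta_0$ in the perturbed problem. The lower bound follows from $\frac12\|\rr_1\|_S^2\geq\frac12\|\rr_0\|_S^2+\ip{\rr_0}{\rr_1-\rr_0}_S$ and (\ref{eq:vi}) with $\nu=0$.

When $\lambda$ changes, the objective changes by at most $M|\lambda-\lambda'|$ on the feasible set. If $\beta',\rr'$ belong to $\lambda'$, adding the two optimality conditions gives $\|\rr'-\rr_0\|_S^2\leq(\lambda-\lambda')(\Omega(\beta')-\Omega(\beta_0))\leq M|\lambda-\lambda'|$.
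\end{proof}

We derive the screening rule in three steps.
\begin{description}
\item[Step 1.] We prove that a difference $V_1-V_0$ of optimal values is sharply concentrated when rows are kept or dropped at random.
\item[Step 2.] We use (\ref{eq:taylor}) to transfer this to the correlation $\ip{\x}{\rr_0}_S$.
\item[Step 3.] We pass to symmetric pairs, remove the truncation, and apply (\ref{R1}).
\end{description}
Reading a derivative from a perturbed optimal value, as in Step 2, is a standard device. The difficulty lies in Step 1. Each of $V_0$ and $V_1$ can fluctuate by $\sqrt n$, and bounding them separately only recovers (\ref{eq:old}). For $s\approx n^{-1/2}$, we need their difference to fluctuate by a logarithmic amount.

\subsection{Concentration of the Difference of Two Optimal Values}\label{sub:cube}

For a function $g$ on $\{0,1\}^m$ and a coordinate $k$ that is clear from the context, let $g^+$ and $g^-$ be the functions obtained by setting $w_k=1$ and $w_k=0$. In the following lemma, $w$ records which rows are kept, and $u_{\nu,k}(w)$ plays the role of the loss of the fitted model on row $k$.

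\begin{lemma}\label{lem:cube}
Let $A>0$. For $\nu=0,1$, let $V_\nu:\{0,1\}^m\to\R$ and $u_\nu:\{0,1\}^m\to[0,A]^m$ satisfy:
\begin{enumerate}
\item[(a)] $u_{\nu,k}^+\leq V_\nu^+-V_\nu^-\leq u_{\nu,k}^-$ for every coordinate $k$;
\item[(b)] every $u_\nu(w)$ lies in the convex hull of a fixed finite set $\mathcal A\subset[-A,A]^m$ with $\log|\mathcal A|\leq\Lambda$;
\item[(c)] $\sum_kw_k(u_{1,k}(w)-u_{0,k}(w))^2\leq L^2$ for every $w$.
\end{enumerate}
If $w$ is uniform and $H=V_1-V_0$, then for every $t>0$,
\[
\PP\left(|H-\E H|>3L\sqrt t+16A\sqrt{t(\Lambda+t)}\right)\leq2e^{-t}.
\]
\end{lemma}

The bound does not depend on $m$. The proof uses Herbst's argument \cite{BLM}, with the entropy expanded one coordinate at a time so that conditional expectations stay inside the squares, as in \cite{CHL,Leh}. The gaps $u_{\nu,k}^--u_{\nu,k}^+$ are leave-one-out effects, on which we make no stability assumption. We charge their conditional means to the information that one random element of $\mathcal A$ carries about $w$. Sampling such an element is Maurey's device \cite{Pis}, and bounding an overfitting effect by mutual information follows Russo and Zou \cite{RZ}. Condition (b) is akin to the low gradient complexity studied by Eldan \cite{Eld}.

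\begin{proof}
Fix $0<\tau\leq1/(8A)$. Let $Q$ be the probability measure proportional to $e^{\tau H}$, and let $D$ be its relative entropy with respect to the uniform measure.

{\it One coordinate.} Fix $k$ and condition on $w_{<k}$. Let $q=Q(w_k=1\mid w_{<k})$. Let $Q^+$ and $Q^-$ be the conditional laws of $w_{>k}$ given in addition $w_k=1$ and $w_k=0$, with expectations $\E^+$ and $\E^-$. Put
\[
\Delta=H^+-H^-,\qquad d_k=\E^+|\Delta|,\qquad Y=e^{-\tau\Delta},\qquad Z=\E^+Y.
\]
Then $dQ^-/dQ^+=Y/Z$ and $q=1/(1+Z)$. By (a), $|\Delta|\leq A$. Therefore $e^{-1/8}\leq Z\leq e^{1/8}$, $0.46\leq q\leq0.54$, and $|Y-1|\leq1.07\tau|\Delta|$. The relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(1/2)$ is at most
\[
(2q-1)^2=\left(\frac{1-Z}{1+Z}\right)^2\leq\left(\frac{1.07\,\tau d_k}{1.88}\right)^2\leq\frac{\tau^2d_k^2}{3}.
\]
The chain rule for relative entropy thus gives
\begin{equation}\label{eq:chain}
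D\leq\frac{\tau^2}{3}\sum_k\E_Qd_k^2.
\end{equation}
We also have the total variation bound
\begin{equation}\label{eq:tv}
\TV(Q^+,Q^-)=\frac{\E^+|Y-Z|}{2Z}\leq\frac{\E^+|Y-1|}{Z}\leq\frac43\tau d_k\leq\frac{d_k}{6A}.
\end{equation}

Define the following functions of $w_{<k}$:
\[
g_k=\E^+|u_{1,k}^+-u_{0,k}^+|,\qquad b_{\nu,k}=\E^-u_{\nu,k}^--\E^+u_{\nu,k}^+.
\]
By (a), the gaps $u_{\nu,k}^--u_{\nu,k}^+$ are nonnegative, and
\[
|\Delta|\leq|u_{1,k}^+-u_{0,k}^+|+\sum_{\nu=0,1}(u_{\nu,k}^--u_{\nu,k}^+).
\]
Since $u_{\nu,k}^-\in[0,A]$, (\ref{eq:tv}) gives $\E^+(u_{\nu,k}^--u_{\nu,k}^+)\leq|b_{\nu,k}|+d_k/6$. Applying $\E^+$ to the last display and moving $d_k/3$ to the left, we obtain
\begin{equation}\label{eq:absorb}
d_k\leq\frac32\left(g_k+|b_{0,k}|+|b_{1,k}|\right).
\end{equation}

{\it Summing over the coordinates.} Jensen's inequality, the bound $q\geq0.46$ and (c) give
\begin{equation}\label{eq:g}
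\sum_k\E_Qg_k^2\leq\frac1{0.46}\,\E_Q\sum_kw_k(u_{1,k}-u_{0,k})^2\leq\left(\tfrac32L\right)^2.
\end{equation}
Next fix $\nu$. Draw $w$ from $Q$ and then, using (b), draw $J\in\mathcal A$ with $\E[J\mid w]=u_\nu(w)$. Given $w_{<k}$, let $\rho_k$ be the total variation distance between the conditional laws of $J$ for $w_k=1$ and for $w_k=0$. The means of the $k^{th}$ entry of $J$ under these two laws differ by $|b_{\nu,k}|$, so $|b_{\nu,k}|\leq2A\rho_k$. The two laws are at distances $(1-q)\rho_k$ and $q\rho_k$ from their mixture. By Pinsker's inequality, the conditional mutual information satisfies
\[
\mathsf I(J;w_k\mid w_{<k})\geq\E_Q\left[2q(1-q)\rho_k^2\right]\geq0.49\,\E_Q\rho_k^2.
\]
The left hand sides add up to $\mathsf I(J;w)\leq\log|\mathcal A|\leq\Lambda$. Hence
\begin{equation}\label{eq:b}
\sum_k\E_Qb_{\nu,k}^2\leq9A^2\Lambda.
\end{equation}
Combining (\ref{eq:chain}) and (\ref{eq:absorb})--(\ref{eq:b}) by Minkowski's inequality, we find
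\[
D\leq\frac34\tau^2\left(\tfrac32L+6A\sqrt\Lambda\right)^2\leq\tau^2\sigma^2,\qquad\mbox{where }\sigma=\tfrac32L+8A\sqrt{\Lambda+t}.
\]

{\it The tail bound.} Let $\psi(\tau)=\log\E e^{\tau(H-\E H)}$. Then $D=\tau\psi'(\tau)-\psi(\tau)$, so $(\psi(\tau)/\tau)'\leq\sigma^2$ on $(0,1/(8A)]$. As $\psi(\tau)/\tau\to0$ when $\tau\to0$, we get $\psi(\tau)\leq\tau^2\sigma^2$ on this interval. The value $\tau=\sqrt t/\sigma$ belongs to it, and Markov's inequality gives $\PP(H-\E H>2\sigma\sqrt t)\leq e^{-t}$. Exchanging the indices $0$ and $1$ gives the other tail.
\end{proof}

\subsection{The Fundamental Estimate for One Feature}\label{sub:single}

Let $I$ and $U$ be disjoint sets of rows. By a {\it Bernoulli sample on $(I,U)$} we mean the set $S=I\cup\{k\in U:w_k=1\}$, with $w$ uniform on $\{0,1\}^U$.

\begin{theorem}\label{thm:single}
Let $S$ be a Bernoulli sample on $(I,U)$, where $|I\cup U|\leq\bar N$. Fix $\lambda>0$ and $M\geq1$, and let $\rr_S$ be the residual of (\ref{eq:trunc}). For every $\x\in\{\y,\x_1,\ldots,\x_p\}$ and $t>0$, there is a deterministic number $c$ such that
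\[
\PP\left(|\ip{\x}{\rr_S}_S-c|>10M\sqrt{\bar N}\,\big[t\,(t+2\log(p+2))\big]^{1/4}\right)\leq2e^{-t}.
\]
\end{theorem}

\begin{proof}
Put $\Lambda=2\log(p+2)$ and $\Gamma=[t(t+\Lambda)]^{1/4}\geq\sqrt t$. If $\Gamma>\sqrt{\bar N}/10$, the claim holds with $c=0$ by (\ref{eq:trivial}). Otherwise, let
\[
s=5M\Gamma/\sqrt{\bar N}\leq M/2.
\]
For $\nu=0,1$, consider the truncated problem on $S$ with response $\y+\nu s\x$. Let $V_\nu(w)$ be its value. Choose a minimizer $\beta_\nu(w)$, and let $\rr_\nu(w)=\y+\nu s\x-\X\beta_\nu(w)$. For every $k\in U$, whether or not it is sampled, put $u_{\nu,k}(w)=\frac12[\rr_\nu(w)]_k^2$. We check the hypotheses of Lemma \ref{lem:cube} with
\[
A=\tfrac12\left(\tfrac32M\right)^2,\qquad L=\tfrac32Ms\sqrt{\bar N}.
\]

Using $\beta_\nu^+$ in the problem without row $k$ gives $V_\nu^-\leq V_\nu^+-u_{\nu,k}^+$. Using $\beta_\nu^-$ in the problem with row $k$ gives $V_\nu^+\leq V_\nu^-+u_{\nu,k}^-$. This is (a).

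Since $1+s+\|\beta_\nu\|_1\leq\frac32M$, the vector $\rr_\nu$ is $\frac32M$ times a convex combination of $\pm\y,\pm\x_1,\ldots,\pm\x_p$. Squaring entrywise shows that $u_\nu\in[0,A]^U$, and that $u_\nu$ is a convex combination of the vectors $\pm A\,(a_ka_k')_{k\in U}$ with $\mathbf a,\mathbf a'\in\{\y,\x_1,\ldots,\x_p\}$. There are at most $(p+1)(p+2)\leq e^\Lambda$ such vectors. This is (b).

Finally, $|u_{1,k}-u_{0,k}|\leq\frac32M|[\rr_1-\rr_0]_k|$, so (c) follows from (\ref{eq:nonexp}).

Let $H=V_1-V_0$ and $c=\E H/s-s\bar N/4$. By (\ref{eq:taylor}) and Lemma \ref{lem:cube}, with probability at least $1-2e^{-t}$,
\[
|\ip{\x}{\rr_S}_S-c|\leq\frac{s\bar N}{4}+\frac{3L\sqrt t}{s}+\frac{16A\Gamma^2}{s}\leq(1.25+4.5+3.6)\,M\Gamma\sqrt{\bar N},
\]
which completes the proof.
\end{proof}

\begin{remark}
At a fixed confidence level, the bound for a single feature contains the factor $(\log p)^{1/4}$. No such factor arises for a fixed design with Gaussian noise. Theorem \ref{thm:quarter} shows that here it cannot be removed.
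\end{remark}

\subsection{The Proposed Sectional DPP Rule}\label{sub:rule}

We now carry out Step 3. The truncation level is chosen from the pilot solution, and we must show that the truncation is then inactive on the other subsample too.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:bounded}), and let $(S,T)$ be a symmetric pair of size $n$. For $\delta\in(0,1)$, put
\begin{equation}\label{eq:margin}
t=\log\frac{8n^2(p+2)}{\delta},\qquad
\varepsilon_S(\lambda,\delta)=600\,\big(1+\Omega(\beta_S^*(\lambda))\big)\frac{\sqrt{nt}}{\lambda}.
\end{equation}
Then, with probability at least $1-\delta$,
\[
\Omega^\circ\big(\z_S(\lambda)-\z_T(\lambda)\big)\leq\varepsilon_S(\lambda,\delta)\qquad\mbox{for all }\lambda>0.
\]
\end{theorem}

\begin{proof}
{\it Reduction to Bernoulli samples.} Condition on $I=S\cap T$ and $U=S\triangle T$. We may assume that $U\neq\emptyset$. Then $|I\cup U|\leq2n$, and $|U|=2j$ with $1\leq j\leq n$. By symmetry, each of $S\setminus I$ and $T\setminus I$ is a uniform $j$-subset of $U$. Thus each of $S$ and $T$ has the law of a Bernoulli sample on $(I,U)$, conditioned on an event of probability $\binom{2j}{j}4^{-j}\geq1/(2\sqrt n)$.

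For all integers $2\leq M\leq\sqrt n$ and $1\leq\lambda\leq n$, apply Theorem \ref{thm:single} with $\bar N=2n$ to each of $\y,\x_1,\ldots,\x_p$. One row changes the value of (\ref{eq:trunc}) by at most $M^2/2$. By the bounded differences inequality \cite{BLM}, the value on a Bernoulli sample is therefore within $M^2\sqrt{nt}/2$ of its mean, except with probability $2e^{-t}$. In total there are at most $n^{3/2}(p+2)$ exceptional events. The probability that any of them occurs for $S$ or for $T$ is at most
\[
2\cdot n^{3/2}(p+2)\cdot2e^{-t}\cdot2\sqrt n=\delta.
\]
Suppose that none occurs. We have $2\log(p+2)\leq2t$ and $20\sqrt2\cdot3^{1/4}<38$. So for these $M$ and $\lambda$, the truncated correlations on $S$ and $T$ differ by at most $38M\sqrt{nt}$, and the values differ by at most $M^2\sqrt{nt}$.

For real $\lambda\in(0,n]$, compare with $\lceil\lambda\rceil$. By Lemma \ref{lem:det}, each correlation moves by at most $\sqrt{nM}$ and each value by at most $M$. For $\lambda\geq n$, the zero vector is optimal on both samples, so nothing depends on $\lambda$. Consequently, for all $\lambda>0$, all integers $2\leq M\leq\sqrt n$ and all $\x\in\{\y,\x_1,\ldots,\x_p\}$, the truncated problems satisfy
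\begin{equation}\label{eq:good}
|\ip{\x}{\rr_S}_S-\ip{\x}{\rr_T}_T|\leq e_M,\qquad 2|V_S-V_T|\leq\frac{Me_M}{10},\qquad\mbox{where }e_M=40M\sqrt{nt}.
\end{equation}

{\it Removing the truncation.} Fix $\lambda>0$. Let $M_0=1+\Omega(\beta_S^*(\lambda))$ and $M=\lceil2M_0\rceil\leq3M_0$. It suffices to prove that
\begin{equation}\label{eq:goal}
\lambda\,\Omega^\circ(\z_S(\lambda)-\z_T(\lambda))\leq5e_M.
\end{equation}
By (\ref{eq:kkt}) and (\ref{eq:trivial}), the left hand side is at most $2\min\{\lambda,n\}$. We may therefore assume that $e_M<2\lambda/5$ and $M\leq\sqrt n$, so that (\ref{eq:good}) applies.

The vector $\beta_S^*(\lambda)$ solves the truncated problem on $S$. Let $\beta'$ solve the truncated problem on $T$, and put $\mathbf c'=(\ip{\x_i}{\rr_T}_T)_{i\leq p}$. By (\ref{eq:good}), $\|\mathbf c'-\lambda\z_S(\lambda)\|_\infty\leq e_M$, and so $\Omega^\circ(\mathbf c')\leq\lambda+e_M$. Writing $\y$ as fit plus residual, and using (\ref{eq:kkt}) on $S$, we get
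\begin{align*}
2V_S-\ip{\y}{\rr_S}_S&=\lambda(M_0-1),\\
2V_T-\ip{\y}{\rr_T}_T&=2\lambda\Omega(\beta')-\ip{\beta'}{\mathbf c'}\geq(\lambda-e_M)\Omega(\beta').
\end{align*}
By (\ref{eq:good}), the two left hand sides differ by at most $e_M+Me_M/10$. It follows that
\[
(\lambda-e_M)(1+\Omega(\beta'))\leq\lambda M_0+\frac{Me_M}{10}\leq0.54\,\lambda M.
\]
Since $\lambda-e_M>0.6\lambda$, we conclude that $\Omega(\beta')<M-1$. The constraint is inactive at $\beta'$, so by convexity $\beta'$ minimizes $f_T$ over $\R^p$. Hence $\mathbf c'=\lambda\z_T(\lambda)$, and (\ref{eq:goal}) follows.
\end{proof}

Taking $\Omega=\|\cdot\|_1$ gives (\ref{eq:new}). A union bound and (\ref{R1}) now yield the screening rule.

\begin{corollary}\label{cor:sdpp}
{\bf SDPP}: Suppose that $(S,T_j)$ is a symmetric pair of size $n$ for $j=1,\ldots,K$, and let $\varepsilon(\lambda)=\varepsilon_S(\lambda,\delta/K)$. With probability at least $1-\delta$, for all $i$, $j$ and $\lambda>0$, every Lasso solution on $T_j$ satisfies
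\[
|\x_i^\top\theta_S^*(\lambda)|<1-\varepsilon(\lambda)\ \Rightarrow\ [\beta_{T_j}^*(\lambda)]_i=0.
\]
On the same event, the rule discards every feature for which $|\x_i^\top\theta_{T_j}^*(\lambda)|<1-2\varepsilon(\lambda)$ for some $j$.
\end{corollary}

\begin{remark}
For a fixed vector $\beta$, Hoeffding's inequality \cite{Hoe} bounds the largest difference between $\ip{\x_i}{\y-\X\beta}_S$ and $\ip{\x_i}{\y-\X\beta}_T$ by a multiple of $(1+\|\beta\|_1)\sqrt{n\log(2p/\delta)}$. For $p\geq n$, Theorem \ref{thm:main} says that refitting $\beta$ on each subsample costs only a constant factor in this bound, however ill conditioned the design is.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} also holds for two independent i.i.d.\ samples of size $n$ from any distribution on $[-1,1]^{p+1}$, and in particular for two bootstrap samples. Indeed, pooling the $2n$ rows and splitting them at random preserves their joint law. Thus, although sparse selection is unstable in general \cite{XCM}, every feature selected in a replication of a study is, with high probability, within $\varepsilon_S$ of activity in the original study.
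\end{remark}

\begin{remark}\label{rem:calibrate}
The constant $600$ is too large for practical use, but it can be replaced by a calibrated one, as in conformal prediction \cite{VGS}. Let $S,T_1,\ldots,T_K,T$ be independent uniform subsamples of size $n$. For a fixed grid of parameter values, put
\[
d(T)=\max_\lambda\frac{\lambda\|\z_S(\lambda)-\z_T(\lambda)\|_\infty}{1+\|\beta_S^*(\lambda)\|_1},\qquad \hat d=\max_{j\leq K}d(T_j).
\]
By exchangeability, the margin $\hat d\,(1+\|\beta_S^*(\lambda)\|_1)/\lambda$ is valid for $T$ on the whole grid with probability at least $K/(K+1)$. By Theorem \ref{thm:main}, with probability at least $1-\delta$ it is no larger than the margin in Corollary \ref{cor:sdpp}.
\end{remark}

\section{Extensions to Group Lasso}\label{sec:group}

Partition the columns into blocks $\X_g$ of sizes $n_g$. Group Lasso \cite{YL} uses the norm
\[
\Omega(\beta)=\sum_g\sqrt{n_g}\,\|\beta_g\|_2,\qquad\mbox{with dual norm}\qquad\Omega^\circ(\z)=\max_g\frac{\|\z_g\|_2}{\sqrt{n_g}}.
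\]
The Cauchy--Schwarz inequality gives $\Omega\geq\|\cdot\|_1$, so Theorem \ref{thm:main} applies. By (\ref{eq:kkt}), group $g$ vanishes in every solution on $T$ whenever $\|\X_g^\top\theta_T^*(\lambda)\|_2<\sqrt{n_g}$. We obtain the following rule.

\begin{corollary}
{\bf Group SDPP}: Let $S,T_1,\ldots,T_K$ be as in Corollary \ref{cor:sdpp}, and define $\varepsilon_S$ by (\ref{eq:margin}) with the group norm. With probability at least $1-\delta$, for all $g$, $j$ and $\lambda>0$,
\[
\|\X_g^\top\theta_S^*(\lambda)\|_2<\sqrt{n_g}\,\big(1-\varepsilon_S(\lambda,\delta/K)\big)\ \Rightarrow\ [\beta_{T_j}^*(\lambda)]_g=0.
\]
\end{corollary}

Unlike the group EDPP rule of \cite{DPP}, this test does not require the spectral norms of the blocks.

\section{Comparisons and Lower Bounds}\label{sec:lower}

We compare the rules on three constructed Lasso data sets. Section \ref{sub:full} shows that the exponent $1/4$ in (\ref{eq:old}) is a real limitation of the full-data solution and of the Gap Safe ball. Sections \ref{sub:margin} and \ref{sub:quarter} show that Theorems \ref{thm:main} and \ref{thm:single} are sharp.

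\subsection{Comparison with the Full-Data Solution and the Gap Safe Ball}\label{sub:full}

Given a primal point and a feasible dual point $\theta$ for the problem on $T$, with duality gap $G$, the Gap Safe sphere test \cite{Gap} discards feature $i$ if
\begin{equation}\label{eq:gap}
|\x_i^\top\theta|<1-\|\x_i\|_T\sqrt{2G}/\lambda.
\end{equation}

\begin{theorem}\label{thm:full}
Let $N=2n$ be a sufficiently large power of two, and let $\lambda_0=n/6$. There are data satisfying (\ref{eq:bounded}), with $p=2N-2$, and a feature $\x_*$ with the following properties.
\begin{enumerate}
\item[(i)] The full-data dual solution satisfies $|\x_*^\top\theta^*(\lambda)|\leq1-\frac12N^{-1/4}$ for every $\lambda>0$.
\item[(ii)] Let $S$ be a uniform half of the rows and $T$ its complement. With probability at least $1-2/N$, the feature $\x_*$ is active in every solution at $\lambda_0$, both on $S$ and on $T$.
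\item[(iii)] On the same event, if (\ref{eq:gap}) is applied at $\lambda_0$ with the primal point $\beta_S^*(\lambda_0)$, its margin is at least $N^{-1/4}$ for every feature and every feasible dual point.
\end{enumerate}
Moreover, $\|\beta_S^*(\lambda_0)\|_1\leq3$, so the SDPP margin $\varepsilon_S(\lambda_0,1/N)$ is $O(\sqrt{\log N/N})$.
\end{theorem}

\begin{proof}
Let $\h_1=\one,\h_2,\ldots,\h_N$ be the columns of the Sylvester--Hadamard matrix. They are orthogonal sign vectors, and the entrywise product of two distinct columns is a column other than $\h_1$. Put $\eta=N^{-1/4}$ and $\y=\h_1$, and take the features
\[
\x_*=(1-\eta/2)\h_1+\h_2,\qquad \x_0=\h_1,\qquad \x_l^\pm=\h_1-\eta\h_2\pm\h_l\quad(3\leq l\leq N).
\]
We work with these features and $\lambda=n/2$. Dividing $\X$ and $\lambda$ by $3$ at the end gives (\ref{eq:bounded}) and $\lambda_0$. This multiplies the coefficients by $3$, and it preserves correlations, objective values and the margin in (\ref{eq:gap}).

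{\it Proof of (i).} On the full data with parameter $\alpha N$, where $0<\alpha\leq1$, put the coefficient $1-\alpha$ on $\x_0$. Then $\theta=\one/N$. Its correlation is $1-\eta/2$ with $\x_*$ and $1$ with every other feature, so the KKT conditions hold. For $\alpha>1$ the solution is zero, and the correlations are smaller. Note that the optimal value at $\alpha=1/2$ is $3N/8$.

{\it Proof of (ii).} Let $\omega=2\sqrt{\log N/n}=o(\eta)$. Call $S$ {\it balanced} if $|\ip{\h_l}{\h_1}_S|\leq n\omega$ for all $l\geq2$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, this has probability at least $1-2/N$. The complement of a balanced half is balanced. All estimates below are uniform over balanced halves.

Let $\beta$ be any solution on $S$, with residual $\rr$. The coefficient $1/2$ on $\x_0$ has objective value $3n/8$, so $f_S(\beta)\leq3n/8$ and $\|\beta\|_1\leq3/4$. Write $\X\beta=\sum_la_l\h_l$ and $R_l=\ip{\h_l}{\rr}_S/n$. Then $|a_1|\leq\|\beta\|_1$ and $\sum_l|a_l|\leq3$. For balanced $S$ it follows that
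\begin{equation}\label{eq:R}
|R_1+a_1-1|\leq4\omega,\qquad |R_l+a_l|\leq4\omega\quad(l\geq2).
\end{equation}
Put $v^2=\|\rr-R_1\h_1\|_S^2/n$. Then
\[
\frac38\geq\frac{f_S(\beta)}n\geq\frac{R_1^2+v^2}{2}+\frac{1-R_1-4\omega}{2}=\frac38+\frac{(R_1-\frac12)^2+v^2}{2}-2\omega.
\]
Hence $R_1=\frac12+o(1)$, and $\max_{l\geq2}|R_l|\leq|v|+\omega|R_1|=o(1)$. Every feature therefore has a positive correlation with $\rr$ on $S$, and the KKT conditions force $\beta\geq0$.

Let $W=\max_{l\geq3}|R_l|$. Parseval's identity, applied to $\rr$ with its entries off $S$ set to zero, gives $\sum_lR_l^2=2(R_1^2+v^2)$. Thus $NW^2\geq R_1^2-R_2^2$, and so
\begin{equation}\label{eq:W}
W\geq\left(\tfrac12-o(1)\right)\eta^2.
\end{equation}
Dual feasibility for $\x_*$ and for the features $\x_l^\pm$ gives
\begin{equation}\label{eq:feas}
(1-\eta/2)R_1+R_2\leq\tfrac12,\qquad R_1-\eta R_2+W\leq\tfrac12.
\end{equation}
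If $\x_0$ were active, then $R_1=\frac12$, and (\ref{eq:feas}) would give $W\leq\eta R_2\leq\eta^2/4$. This contradicts (\ref{eq:W}), so $\x_0$ is inactive.

Suppose that $\x_*$ is inactive too. Then $a_2=-\eta a_1$. By (\ref{eq:R}), $a_1=\frac12+o(1)$ and $R_2=(\frac12+o(1))\eta$. Some $\x_l^\pm$ is active, so the second inequality in (\ref{eq:feas}) is an equality and $\pm R_l=W>0$. Its partner $\x_l^\mp$ is then inactive, so $a_l$ and $R_l$ have the same sign. Now (\ref{eq:R}) gives $W\leq4\omega$, and hence $R_1=\frac12+\eta R_2-W\geq\frac12-4\omega$. We arrive at
\[
(1-\eta/2)R_1+R_2\geq\tfrac12+\left(\tfrac14-o(1)\right)\eta,
\]
which contradicts (\ref{eq:feas}). Thus $\x_*$ is active on every balanced half.

{\it Proof of (iii).} Write $2\one_S-\one=\sum_{l\geq2}s_l\h_l$, where $\one_S$ is the indicator of $S$. Then $\sum_ls_l^2=1$ and $|s_2|\leq\omega$. Since $\eta^2\sum_l|s_l|\leq1$, the vector
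\[
\mathbf g=\h_1-\eta\h_2+\eta^2\sum_{l\geq3}s_l\h_l
\]
is a convex combination of the features $\x_l^\pm$. Let $\kappa=\eta+\eta^2s_2=(1+o(1))\eta$. On $S$, the vector $\mathbf g+\kappa\x_*$ equals the constant $\gamma=1+\kappa(1-\eta/2)+\eta^2$. Dividing by $2\gamma$, we can fit the constant $1/2$ on $S$ with coefficients of $\ell_1$ norm
\[
\frac{1+\kappa}{2\gamma}=\frac12-\left(\frac14+o(1)\right)\eta^2.
\]
Hence $\min f_S\leq3n/8-(\frac18-o(1))n\eta^2$, and the same holds for $T$. The sum $f_S+f_T$ is the full-data objective at $\alpha=1/2$, so it is at least $3n/4$ everywhere. By weak duality,
\[
G\geq f_T(\beta_S^*)-\min f_T\geq\frac{3n}4-\min f_S-\min f_T\geq\left(\tfrac14-o(1)\right)n\eta^2.
\]
Every feature has mean $1+o(1)$ on $T$, so its norm on $T$ is at least $(1-o(1))\sqrt n$. The margin in (\ref{eq:gap}) is therefore at least $(\sqrt2-o(1))\eta$.
\end{proof}

In this example, the correlations on $T$ are predicted polynomially better by the half that shares no row with $T$ than by the full data set that contains it.

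\subsection{Optimality of the Margin}\label{sub:margin}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,p_0>0$ with the following property. Let $p_0\leq p\leq e^n$ and $\mu\in[0,\frac12]$. There are data with $2n$ rows satisfying (\ref{eq:bounded}), and a parameter $\lambda\in[n\mu,\,n\mu+\sqrt{n\log(4p)}]$, such that the following event has probability at least $1/5$ for a uniform half $S$ with complement $T$: we have $\beta_S^*(\lambda)=0$, and some feature with
\[
|\x_i^\top\theta_S^*(\lambda)|\leq1-c\sqrt{n\log p}/\lambda
\]
is active in a solution on $T$.
\end{theorem}

\begin{proof}
Let $\y=\one$, and draw the entries of $\X$ independently and uniformly from $[\mu-\frac12,\mu+\frac12]$. By averaging, it suffices to prove the bound for this random $\X$ and a fixed split. Let $\lambda$ be the median of the continuous random variable $\max_i|\ip{\x_i}{\y}_S|$. Hoeffding's inequality gives the stated upper bound on $\lambda$. Put $j=\lfloor\log_{16}p\rfloor$. By Lemma \ref{lem:anti} in the appendix, each column sum on $S$ is at least $n\mu+\sqrt{nj}/10$ with probability at least $1/p$. As $1-(1-1/p)^p>1/2$, we get $\lambda\geq n\mu+\sqrt{nj}/10$.

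With probability $1/2$, zero is not a solution on $T$. In that case, let $i$ be the first active index of the solution of least Euclidean norm. The rows in $S$ are independent of this choice. They give $\beta_S^*(\lambda)=0$ with probability $1/2$, and they give $|\ip{\x_i}{\y}_S|>n\mu+2\sqrt n$ with probability at most $2e^{-8}$. So with probability at least $\frac12(\frac12-2e^{-8})>\frac15$, the pilot solution is zero and
\[
1-|\x_i^\top\theta_S^*(\lambda)|\geq\left(\sqrt{nj}/10-2\sqrt n\right)/\lambda.
\]
For $p_0$ large, this proves the claim.
\end{proof}

Thus, for $p\geq n$ and fixed $\delta<1/5$, the SDPP margin is optimal up to a constant factor at every scale of $\lambda$ between $\sqrt{n\log p}$ and $n$.

\subsection{Optimality of the Estimate for One Feature}\label{sub:quarter}

The square root of the Hamming distance to half of the cube is the classical example of a Lipschitz function that fails to concentrate at a dimension-free rate. We realize it, up to a constant factor, as a Lasso correlation.

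\begin{theorem}\label{thm:quarter}
Let $m,b$ be positive integers with $m\leq b/2$. There are data satisfying (\ref{eq:bounded}) with $p=2^m+1$, row sets with $|I|=2b$ and $|U|=m$, a parameter $\lambda$ and a feature $\x$ such that the following holds for a Bernoulli sample $S$ on $(I,U)$. The Lasso solution always has $\ell_1$ norm at most $3$, and its residual $\rr_S$ satisfies
\[
\PP\big(\ip{\x}{\rr_S}_S=0\big)\geq\frac12,\qquad
\PP\left(|\ip{\x}{\rr_S}_S|\geq\frac{\sqrt b\,(mj)^{1/4}}{13}\right)\geq16^{-j}\quad(j=1,\ldots,m).
\]
\end{theorem}

\begin{proof}
Split $I$ into blocks $I_1,I_2$ of size $b$. Let $\y$ equal $1$ on $U\cup I_1$ and $0$ on $I_2$. For $B\subseteq U$, put $\phi_B=\sqrt{(|B|-m/2)_+/b}\leq\frac12$ and
\[
\mathbf g_B=\tfrac12\left(\one_B-\one_{U\setminus B}+\cos\phi_B\,\one_{I_1}+\sin\phi_B\,\one_{I_2}\right).
\]
Let $\rr_B$ equal $\y-\mathbf g_B$ on $I\cup B$ and zero elsewhere. Because $b(\phi_B-\phi_{B'})^2\leq|B\triangle B'|$, we have
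\[
\ip{\mathbf g_{B'}}{\rr_{B'}-\rr_B}=\frac{|B\triangle B'|}{4}-\frac b4\big(1-\cos(\phi_B-\phi_{B'})\big)\geq0.
\]
Since $\cos\phi_{B'}\geq7/8$, we also have
\[
\ip{\mathbf g_{B'}}{\rr_B}\geq-\frac m4+\frac{3b}{16}\geq0,\qquad a_B:=\ip{\mathbf g_B}{\rr_B}\in\left[\frac{3b}{16},\frac{3b}{8}\right].
\]
Take $\lambda=b/8$, the $2^m$ features $\x_B=\lambda\mathbf g_B/a_B$, and the feature $\x=\frac12\one_{I_2}$. The last two displays show that $0\leq\ip{\x_{B'}}{\rr_B}\leq\lambda$, with equality on the right for $B'=B$. Moreover, $|\ip{\x}{\rr_B}|=\frac b4\sin\phi_B\leq\lambda$. So for $S=I\cup B$, the single coefficient $a_B/\lambda\leq3$ on $\x_B$ satisfies the KKT conditions, and the residual on $S$ is $\rr_B$.

If $|B|\leq m/2$, the correlation with $\x$ is zero. In general its absolute value is at least $b\phi_B/5$. By Lemma \ref{lem:anti}, $|B|-m/2\geq\sqrt{mj}/6$ with probability at least $16^{-j}$, which completes the proof.
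\end{proof}

Taking $j\asymp t$ and $m\asymp\log p$, we see that the width $\sqrt{\bar N}(t\log p)^{1/4}$ in Theorem \ref{thm:single} is attained, with $M=4$, for all $t$ between an absolute constant and $\log p$.

\section{Conclusion}\label{sec:conclusion}

We have studied the projections of the scaled response onto random coordinate sections of the dual polytope. For every bounded data set, two random sections of the same size give nearly the same slack in every constraint, at the optimal square root rate. One subsample can therefore screen the others along the whole path, for Lasso and for group Lasso, with a margin that is polynomially smaller than the worst-case margin of the full-data solution or the Gap Safe ball. The guarantee is probabilistic, it assumes an exact pilot solution, and its constant is conservative. We have not run numerical experiments, and the practical value of the calibrated rule in Remark \ref{rem:calibrate} remains to be measured. It would also be interesting to treat unbounded data and losses other than the square.

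\appendix
\section*{Appendix A.}

For completeness, we prove the standard lower tail bound used in Section \ref{sec:lower}. It applies to centered uniform variables and to symmetric two-point variables.

\begin{lemma}\label{lem:anti}
Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ symmetric random variables with variance $\sigma^2$ and $\E\xi_1^4\leq3\sigma^4$. For every integer $1\leq j\leq n$,
\[
\PP\left(\sum\nolimits_k\xi_k\geq\sigma\sqrt{nj/8}\right)\geq16^{-j}.
\]
\end{lemma}

\begin{proof}
Split the variables into $j$ blocks, each of size at least $n/(2j)$. A block sum $Z$ is symmetric and satisfies $\E Z^4\leq3(\E Z^2)^2$. The Paley--Zygmund inequality gives $\PP(Z\geq\frac12\sqrt{\E Z^2})\geq\frac12\cdot\frac{(3/4)^2}{3}>\frac1{16}$. The blocks are independent, and if this event occurs in each of them, the total is at least $j\sigma\sqrt{n/(8j)}$.
\end{proof}

\end{document}
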